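# Assortment Optimization from Revenue Values: Unconditional Optimality Gaps under Random Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-agnostic methods for assortment optimization see the choice model only through the expected revenues of the assortments they evaluate. We study how many evaluations a near-optimal assortment requires when the $n$ prices are known and choices follow an arbitrary random utility model. With prices in $[0,1]$, a deterministic algorithm attains optimality gap $\varepsilon$, under any constraint on its output, from $\exp(\tilde O((n/\varepsilon)^{1/3}))$ evaluations. Conversely, for $1/n\le\varepsilon\le c/\ln n$, every algorithm needs $\exp(\Omega((n/\varepsilon)^{1/4}))$ evaluations or evaluations with inversely small error. At $\varepsilon=1/n$ the complexity is $\exp(\tilde\Theta(\sqrt n))$, even with exact evaluations. These bounds count evaluations and not running time.

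## 1 Introduction

A seller who chooses which items to display must account for the way customers substitute among them. Since the right parametric description of this behavior is rarely known, it is attractive to optimize using only a routine that returns the expected revenue $r(S)$ of an assortment $S$.

Deep Assortment Optimization (DAO; Anonymous) is such a method. It trains a generator on the Lovász extension of $-r$ and rounds a sample. Its Theorem 5.2 states that if $r\le M$, then with probability $1-\delta$,

$$r(\hat S)\ge r(S^*)-\varepsilon_{\rm opt}-\varepsilon_{\rm approx}-M\sqrt{2\ln(1/\delta)}.\tag{1}$$

The training error $\varepsilon_{\rm opt}$ and the representation error $\varepsilon_{\rm approx}$ are hypotheses, and the last term is at least $M$ once $\delta\le e^{-1/2}$. Thus (1) does not say how many evaluations buy a small gap.

We address this question for all random utility models, which include the attraction, nested logit and mixed logit models used to test DAO. There are three results.

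First, we replace (1) by

$$r(\hat S)\ge r(S^*)-\varepsilon M.$$

This holds with certainty, with no training or representation hypothesis, after $\exp(\tilde O((n/\varepsilon)^{1/3}))$ evaluations (Theorem 5.1). For fixed $\varepsilon$, the best published bound we know has exponent $\sqrt n$ and uses individual choice probabilities.

Second, we prove stretched-exponential lower bounds for adaptive, randomized algorithms (Theorem 5.2). They apply to DAO. They also show that our exponent cannot be made polylogarithmic in $1/\varepsilon$ while keeping its dependence on $n$.

Third, for $\varepsilon\le c/\ln n$ and capacities $K\le\sqrt{n/\varepsilon}$, we determine the exponent for finite-accuracy evaluations. It is $\sqrt K$ up to logarithmic factors (Theorem 6.1).

The results have limits. Unlike (1), they assume random utility. The algorithm enumerates assortments between evaluations, so it is not computationally efficient. For the unconstrained problem at $\varepsilon=c/\ln n$, we do not close the gap between the exponents $1/4$ and $1/3$.

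### 1.1 Literature Review

**Assortment optimization with general choice models:** Revenue-ordered assortments earn a $1/(1+\ln(r_{\max}/r_{\min}))$ fraction of the unconstrained optimum (Berbeglia & Joret, 2020), and substantially better ratios are NP-hard (Aouad et al., 2018). The guarantees of Jagabathula (2014) and Udwani (2023) need structure beyond random utility.

**Learning random utility models:** Chierichetti et al. (2024) show that choice probabilities on sets of size $\Theta(\sqrt n)$ are necessary and sufficient to predict all choices to constant accuracy. This gives the $\exp(\tilde O(\sqrt n))$ benchmark above. Revenue values carry less information. With equal prices, for instance, they reveal only the total purchase probability.

**Polynomial approximation and containers:** Diakonikolas et al. (2025) agnostically learn disjunctions with complexity $2^{\tilde O(n^{1/3})}$ by guessing a few heavy coordinates and using polynomials on inputs of low weight. We borrow this trade-off, in the language of fingerprints and containers that descends from Kleitman & Winston (1982). Their method needs the frequencies of coordinates. With only signed, correlational measurements, that problem has complexity $2^{\Omega(\sqrt n)}$ (Gollakota et al., 2020). Revenue is also a signed measurement, since gains and losses from substitution cancel. Our main new step, Lemma 4.2, certifies a container despite this cancellation.

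Lemma 4.1 is in the spirit of approximately stable committees (Jiang et al., 2020). The lower bound adapts the dual polynomial of Špalek (2008) to a sparse disjointness instance, as in Razborov (2003). Its new ingredient is a way to conceal that instance inside a revenue function, using the Williams–Daly–Zachary identity (see McFadden, 1981).

## 2 Preliminaries

### 2.1 Assortment Optimization

Let $V=\{1,\dots,n\}$, with known prices $0\le r_1\le\dots\le r_n\le1$. The no-purchase option $0$ has price $r_0=0$. A *random utility model* is an arbitrary distribution over strict rankings $\succ$ of $V\cup\{0\}$. Let $\operatorname{top}(S)$ be the highest-ranked element of $S\cup\{0\}$. The expected revenue is

$$r(S)=\mathbb E\,r_{\operatorname{top}(S)}.$$

An *evaluation of accuracy $\xi$* takes any $S\subseteq V$, feasible or not, and returns a number within $\xi$ of $r(S)$. Errors may be adversarial. Implied constants are absolute. The notation $\tilde O$ hides powers of $\ln(n/(\varepsilon M))$, with $M=1$ unless another revenue bound is specified. We write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$.

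### 2.2 A Linear Extension of Revenue

For $A,B\subseteq V$, put $e_A(B)=\mathbf 1\{A\cap B=\varnothing\}$, so that $e_Ae_{A'}=e_{A\cup A'}$. List the items ranked above $0$ as $j_1\succ j_2\succ\cdots$, and let $B_k=\{j_1,\dots,j_k\}$. For $g:2^V\to\mathbb R$, define

$$\mathcal R[g]=\mathbb E\sum_k r_{j_k}\big(g(B_{k-1})-g(B_k)\big).$$

This functional is linear, and

$$\mathcal R[e_A]=r(A),\qquad |\mathcal R[g]|\le2n\|g\|_\infty.\tag{2}$$

We use one external result, the symmetrized form of the approximate degree bound for OR.

**Fact 2.1** (Kahn et al., 1996; Buhrman et al., 1999). *For every integer $R\ge1$ and $\eta\in(0,1/3]$, there is a real polynomial $p$ of degree at most $\min\{R,O(\sqrt{R\ln(1/\eta)})\}$ with $|p(x)-\mathbf 1\{x=0\}|\le\eta$ for $x=0,\dots,R$.*

## 3 Truncated Customers

Imagine a customer who scans her ranking from the top and gives up at the $k$-th member of a set $C$, buying that item whether or not it is offered. Formally, let $\operatorname{top}(A;C,k)$ be the higher-ranked of $\operatorname{top}(A)$ and the $k$-th highest-ranked member of $C$. The latter is ignored if $k>|C|$.

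Let $\nu$ be a random positive integer. For $\alpha\in[0,1)$, let $G_\alpha$ be geometric with $\mathbb P(G_\alpha>x)=(1-\alpha)^x$, so $G_0=\infty$. Take $\nu$, $G_\alpha$ and the ranking to be independent, and set

$$\rho_\alpha(A;C)=\mathbb E\,r_{\operatorname{top}(A;C,\min\{\nu,G_\alpha\})}.$$

**Lemma 3.1** (Tables). *Let $h\ge1$ be an integer, $\eta\in(0,1/4]$ and $\lambda=\ln(en/\eta)$. There are a law for $\nu$ with $\mathbb P(\nu\le h)\le\eta$ and a number*

$$Q_0=\exp\big(O(\sqrt{h\lambda}\,\ln(en)+\lambda)\big)$$

*with the following property. For any $A,C,\alpha$, a single batch of at most $Q_0$ evaluations of accuracy $1/Q_0$ determines $\rho_\alpha(A\cup W;C)$ to within $\eta$ for all $W\subseteq C$.*

We call this batch the *table* for $(A,C,\alpha)$. The marginal revenue of item $i$ under truncation is

$$\Delta_i(A;C):=\rho_0(A\cup\{i\};C)-\rho_0(A;C)=\mathbb E[r_i-r_v;\ i\succ v],\qquad v=\operatorname{top}(A;C,\nu).\tag{3}$$

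The ordinary marginal revenue is $\Delta_i(A):=\Delta_i(A;\varnothing)$.

## 4 The Algorithm

We cover all assortments by a small number of containers $C$ for which truncation barely changes revenue. Fix $\varepsilon\in(0,1/2]$ and $M\in(0,1]$ such that

$$r(\{j,\dots,n\})\le M\quad\text{for all }j.\tag{4}$$

Both $M=1$ and any bound $M\le1$ as in (1) qualify. Set

$$\Lambda=\ln\frac{en}{\varepsilon M},\qquad t=\big\lceil(n/\varepsilon)^{1/3}\big\rceil,\qquad \Gamma=M\ln\frac eM,\qquad \tau=\frac\Gamma t,$$

$$\eta=\frac{\varepsilon M}{8t},\qquad \alpha=\frac{\varepsilon t}{400n\Lambda^2},\qquad h=\Big\lceil\frac1\alpha\ln\frac{8\Lambda}\varepsilon\Big\rceil,$$

and take $\nu$ from Lemma 3.1.

### 4.1 Certifying a Container

For $U\subseteq V$, let $U_{\le i}=U\cap\{1,\dots,i\}$. Define

$$\operatorname{score}(i,U,C)=\max\Big\{\Delta_i(U_{\le i}),\ \max_{I}\max_{W\subseteq C\cap I}\big|\Delta_i(U\cup W;C\cap I)\big|\Big\},$$

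where $I$ ranges over the prefixes and suffixes of $V$, including $\varnothing$. Tables estimate every score to within $2\eta\le\tau$.

**Lemma 4.1** (Fingerprints). *Every $S\subseteq V$ has a subset $T$ of size at most $t\log_2(2n)$ such that each $i\in S$ has some $U\subseteq T$ with $\operatorname{score}(i,U,C)\le4\tau$ for all $C$.*

**Lemma 4.2** (Certification). *Let $T\subseteq S\subseteq C$. Suppose each $i\in C$ has some $U\subseteq T$ with $\operatorname{score}(i,U,C)\le6\tau$. Then $|\rho_\alpha(S;C)-r(S)|\le3\varepsilon M/8$.*

The sets $W$ serve as probes. When $W$ is the part of $S$ priced on one side of $r_i$, substitution from $W$ to $i$ has a definite sign. There are too many probes to evaluate directly, but their truncated versions are available from tables before $C$ has been certified.

### 4.2 Algorithm

**Algorithm 1** Revenue containers

1. For every $T\subseteq V$ with $|T|\le t\log_2(2n)$:
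   - (a) Set $C\leftarrow V$.
   - (b) Estimate $\operatorname{score}(i,U,C)$ for all $i\in C$ and $U\subseteq T$.
   - (c) If some $i\in C$ has estimated score above $5\tau$ for every $U\subseteq T$, delete it from $C$ and return to (b).
   - (d) Set $C_T\leftarrow C$ and build the table for $(\varnothing,C_T,\alpha)$.
2. For each $S\subseteq V$, take the first $T$ with $T\subseteq S\subseteq C_T$. Let $\tilde r(S)$ be the table's estimate of $\rho_\alpha(S;C_T)$.
3. Output a feasible assortment $\hat S$ that maximizes $\tilde r$.

## 5 Performance Guarantees

### 5.1 Optimality Gap

**Theorem 5.1.** *Consider any random utility model, $\varepsilon\in(0,1/2]$, and $M\in(0,1]$ satisfying (4). There is*

$$Q=\exp\big(O((n/\varepsilon)^{1/3}\Lambda^3)\big)$$

*such that Algorithm 1, using at most $Q$ evaluations of accuracy $1/Q$, achieves $|\tilde r(S)-r(S)|\le\varepsilon M/2$ for every $S\subseteq V$. Consequently, for any nonempty feasible family $\mathcal F\subseteq2^V$,*

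$$r(\hat S)\ge\max_{S\in\mathcal F}r(S)-\varepsilon M.$$

With exact evaluations, one may take $M$ to be the revenue of the best revenue-ordered assortment, which is positive unless $r\equiv0$. The theorem then gives a $(1-\varepsilon)$-approximation for the unconstrained problem.

### 5.2 Lower Bounds

**Theorem 5.2.** *There are constants $c,\ell_0>0$ for which the following holds. Let $K\le n$. Suppose a randomized adaptive algorithm, on every random utility model with prices in $[1/2,1]$, returns with probability at least $1/2$ an assortment of revenue at least $\max_{|S|\le K}r(S)-\varepsilon$. Then it makes at least $e^{c\sqrt\ell}$ evaluations in the worst case, in each of these settings:*

*(a) $\varepsilon\le c/\ln n$, $\ \ell=\min\{K,\sqrt{n/\varepsilon}\}\ge\ell_0$, and evaluations have accuracy $e^{-c\sqrt\ell}$.*

*(b) $\ell=\min\{K,1/\varepsilon\}\ge\ell_0$, and evaluations are exact.*

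The case $K=n$ is the unconstrained problem. It also bounds the cost of the hypotheses in (1). Rounding a generator's output at a uniform threshold gives an expected gap equal to the excess of its Lovász objective over the optimum. By Markov's inequality, any training procedure that uses revenue values to bring the expected excess below $\varepsilon/2$ is subject to Theorem 5.2.

## 6 Extension: Capacity Constraints

Theorem 5.1 already covers the constraint $|S|\le K$. For small $K$, direct polynomial interpolation in the manner of Chierichetti et al. (2024) is cheaper. Our lower bound shows that it is then essentially optimal.

**Theorem 6.1.** *Let $1\le K\le n$ and $\varepsilon\in(0,1/2]$. Let $Q^*$ be the least $Q$ such that $Q$ evaluations of accuracy $1/Q$ suffice to attain gap $\varepsilon$ under capacity $K$, with probability at least $1/2$, on every random utility model. Then*

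$$\ln Q^*=O\Big(\min\{\sqrt K,(n/\varepsilon)^{1/3}\}\,\ln^3(en/\varepsilon)\Big).$$

*If $\varepsilon\le c/\ln n$ and $\ell_0\le K\le\sqrt{n/\varepsilon}$, then $\ln Q^*=\tilde\Theta(\sqrt K)$.*

## 7 Reproducibility Statement

The results are asymptotic, and no experiments are reported. Appendix A proves all of them, assuming only Fact 2.1 and standard probability inequalities.

## References

Anonymous. Deep assortment optimization. Manuscript under review.

A. Aouad, V. Farias, R. Levi, and D. Segev. The approximability of assortment optimization under ranking preferences. *Operations Research*, 66(6):1661–1669, 2018.

G. Berbeglia and G. Joret. Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica*, 82(4):681–720, 2020.

H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

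F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.

I. Diakonikolas, D. M. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.

A. Gollakota, S. Karmalkar, and A. Klivans. The polynomial method is universal for distribution-free correlational SQ learning. Preprint, 2020.

S. Jagabathula. Assortment optimization under general choice. SSRN 2512831, 2014.

Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. *STOC*, 2020.

J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 16, 1996.

D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 1982.

D. McFadden. Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press, 1981.

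A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67, 2003.

R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

R. Udwani. Submodular order functions and assortment optimization. *ICML*, 2023.

## A Proofs

### A.1 Proofs for Section 3

#### Proof of Lemma 3.1

**The polynomial.** Put $\eta_0=\eta/(5n)$ and $R=48h$. Take $p$ from Fact 2.1 with error $\eta_0$ and degree $d=O(\sqrt{h\lambda})$. Write $p(x)=\sum_{k\le d}a_k\binom xk$. The coefficient $a_k$ is the $k$-th difference of $p$ at $0$, and $d\le R$, so $|a_k|\le2^{k+1}$. Also,

$$\binom{|B\cap W|}k=\sum_{J\subseteq W,\,|J|=k}\ \prod_{j\in J}\big(1-e_{\{j\}}(B)\big).$$

Expanding gives

$$p(|B\cap W|)=\sum_{J\subseteq W,\,|J|\le d}a_{W,J}\,e_J(B),\qquad \sum_J|a_{W,J}|\le\Xi:=2(5n)^d.\tag{5}$$

**The depth.** Let $m=\lceil\log_4((\Xi+1)/\eta_0)\rceil$ and $y(x)=(15/16)^{x/h}$. Define

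$$\mathbb P(\nu>x)=w(x):=\mathbb P\big(\mathrm{Bin}(2m,y(x))\ge m\big).$$

This function decreases from $w(0)=1$ to $0$. We have $\mathbb P(\mathrm{Bin}(2m,q)\ge m)\le(4q)^m$, while $1-y(h)=1/16$ and $y(R)\le e^{-3}<1/16$. Hence $1-w(h)\le4^{-m}\le\eta$, and $w(x)\le4^{-m}$ for $x\ge R$. Expanding the binomial tail in powers of $y(x)$ gives

$$w_\alpha(x):=(1-\alpha)^xw(x)=\sum_{l=0}^{2m}b_lz_l^x,\qquad z_l\in(0,1],\qquad\sum_l|b_l|\le9^m.$$

**The approximation.** The probability that a truncated customer passes a prefix $B$ without buying is

$$g(B)=e_{A\cup W}(B)\,w_\alpha(|B\cap C|).$$

Therefore $\rho_\alpha(A\cup W;C)=\mathcal R[g]$. Let

$$g_1(B)=e_A(B)\,w_\alpha(|B\cap C|)\,p(|B\cap W|).$$

If $|B\cap C|\le R$, then $|B\cap W|\le R$ and $|g_1(B)-g(B)|\le\eta_0$. Otherwise the difference is at most $4^{-m}(\Xi+1)\le\eta_0$.

Put $\zeta=\eta_0/(9^m\Xi)$. A random set $X$ containing each item independently with probability $1-z_l$ satisfies $\mathbb E e_X(B)=z_l^{|B|}$. By Hoeffding's inequality and a union bound over $B$, some fixed list of $\lceil n/\zeta^2\rceil$ sets $X$ reproduces this mean to within $\zeta$ for every $B$. The list does not depend on the choice model.

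In $g_1$, replace each $z_l^{|B\cap C|}$ by the average of $e_{X\cap C}(B)$ over its list. The resulting function $g_2$ satisfies $\|g_2-g\|_\infty\le2\eta_0$. It is a combination of functions $e_{A\cup J\cup(X\cap C)}$, with $J\subseteq C$ and $|J|\le d$, whose coefficients have absolute sum at most $9^m\Xi$.

Evaluate all these assortments to accuracy $\zeta$. There are at most $(n+1)^d(2m+1)\lceil n/\zeta^2\rceil$ of them, and the collection does not depend on $W$. By (2), the resulting estimate of $\mathcal R[g]$ has error at most $4n\eta_0+\eta_0\le\eta$. Both the count and $1/\zeta$ are $(\Xi/\eta_0)^{O(1)}$, which gives $Q_0$. □

### A.2 Proofs for Section 4

Let $Y$ be the largest price of an item ranked above $0$, with $Y=0$ if there is none. By (4), $x\,\mathbb P(Y\ge x)\le r(\{j:r_j\ge x\})\le M$ for $x>0$. Thus, for every $S$,

$$r(S)\le\mathbb EY\le\int_0^1\min\{1,M/x\}\,dx=\Gamma\le\min\{1,M\Lambda\}.\tag{6}$$

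#### Proof of Lemma 4.1

Define

$$q_i(U)=\Delta_i(U_{\le i})+\mathbb E[Y;\ i\succ\operatorname{top}(U)].$$

Both terms are nonnegative, the first because prices are sorted. Both vanish if $i\in U$. In (3) with $A=U\cup W$, the event $i\succ v$ implies $i\succ\operatorname{top}(U)$ and $|r_i-r_v|\le Y$. Hence $\operatorname{score}(i,U,C)\le q_i(U)$ for every $C$.

We claim that every $S'\subseteq S$ has a subset $U$ of size at most $t$ with $q_i(U)\le4\tau$ for at least half of the $i\in S'$. If $|S'|\le t$, take $U=S'$.

Otherwise, consider any $X\subseteq S'$ of size $t+1$. In $\sum_{i\in X}q_i(X\setminus\{i\})$, the first terms telescope to $r(X)$, and the events in the second terms are disjoint. By (6), the sum is at most $2\Gamma$. Averaging over $X$ gives a $t$-set $U$ for which the mean of $q_i(U)$ over $i\in S'\setminus U$ is at most $2\Gamma/(t+1)\le2\tau$. Markov's inequality proves the claim.

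Apply the claim repeatedly to the items not yet served. At most $\log_2(2n)$ rounds are needed. Let $T$ be the union of the sets $U$. □

#### Proof of Lemma 4.2

Fix $i\in C$ and its set $U\subseteq T$, and write $u=\operatorname{top}(U)$.

**Step 1: separating gains from losses.** Let

$$N_1=\mathbb E[(r_i-r_u)_+;\ i\succ u],\qquad N_2=\mathbb E[(r_u-r_i)_+;\ i\succ u].$$

If $r_u<r_i$, then $u=\operatorname{top}(U_{\le i})$. The integrand of $\Delta_i(U_{\le i})$ in (3) is nonnegative, so $N_1\le\Delta_i(U_{\le i})\le6\tau$. The choice $I=\varnothing$ in the score gives $N_1-N_2=\Delta_i(U)\ge-6\tau$. Hence $N_2\le12\tau$.

**Step 2: probing each side.** Let $E_i$ be the event that $i\succ\operatorname{top}(S)$ and $i$ is among the $h$ highest-ranked members of $C$. We show that for every $s>0$,

$$\mathbb P\big(E_i,\ |r_i-r_{\operatorname{top}(S)}|\ge s\big)\le40\tau/s.\tag{7}$$

First take $I=\{j\in V:r_j\le r_i-s\}$, $W=S\cap I$ and $v=\operatorname{top}(U\cup W;C\cap I,\nu)$. Either $v\in I$ or $v=u$. So the event $F=\{i\succ v,\ r_v\le r_i-s\}$ satisfies

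$$(r_i-r_v)\mathbf 1\{i\succ v\}\ \ge\ s\mathbf 1_F-(r_u-r_i)_+\mathbf 1\{i\succ u\}.$$

Taking expectations gives $s\,\mathbb P(F)\le6\tau+N_2\le18\tau$.

Suppose that $E_i$ holds, $r_{\operatorname{top}(S)}\le r_i-s$, and $\nu>h$. Since $U\cup W\subseteq S$ and $\operatorname{top}(S)\in W\cup\{0\}$, we have $\operatorname{top}(U\cup W)=\operatorname{top}(S)$. Thus $v$ is either $\operatorname{top}(S)$ or the $\nu$-th member of $C\cap I$. Each is ranked below $i$ and has price at most $r_i-s$, so $F$ holds. The event $\nu>h$ is independent of the ranking and has probability at least $3/4$. Therefore

$$\mathbb P\big(E_i,\ r_{\operatorname{top}(S)}\le r_i-s\big)\le24\tau/s.$$

Next take $I=\{j:r_j\ge r_i+s\}$, define $W$ and $v$ as before, and let $F=\{i\succ v,\ r_v\ge r_i+s\}$. Then

$$(r_v-r_i)\mathbf 1\{i\succ v\}\ \ge\ s\mathbf 1_F-(r_i-r_u)_+\mathbf 1\{i\succ u\},$$

so $s\,\mathbb P(F)\le6\tau+N_1\le12\tau$. The same argument gives $\mathbb P(E_i,\ r_{\operatorname{top}(S)}\ge r_i+s)\le16\tau/s$. This proves (7).

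Since $t\le n/\varepsilon$, we have $\ln(e/\tau)\le\Lambda$. Integrating (7) gives

$$\mathbb E\big[|r_i-r_{\operatorname{top}(S)}|;\ E_i\big]\le40\int_0^1\min\{1,\tau/s\}\,ds\le40\tau\Lambda.\tag{8}$$

**Step 3: removing the truncation.** Truncation changes the payment by at most $Y$. The event $\{\nu\le h\}\cup\{G_\alpha>h\}$ is independent of the ranking, so it contributes at most

$$\big(\eta+(1-\alpha)^h\big)\Gamma\le\varepsilon M/4$$

to $|\rho_\alpha(S;C)-r(S)|$.

Outside this event, a changed purchase is the $G_\alpha$-th member $i$ of $C$, and $E_i$ holds. Given the ranking, each $i\in C$ is that member with probability at most $\alpha$. By (8) and $\tau\le M\Lambda/t$, the remaining contribution is at most $40\alpha n\tau\Lambda\le\varepsilon M/10$. □

### A.3 Proofs for Section 5

#### A.3.1 Proof of Theorem 5.1

Given $S$, take $T$ from Lemma 4.1. In every round for this $T$, each $i\in S$ has an estimated score of at most $5\tau$, so it is never deleted. Hence $T\subseteq S\subseteq C_T$, and $\tilde r(S)$ is defined.

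For whichever $T$ the algorithm selects, termination implies that each $i\in C_T$ has some $U\subseteq T$ with true score at most $6\tau$ relative to $C_T$. Lemmas 4.2 and 3.1 give

$$|\tilde r(S)-r(S)|\le3\varepsilon M/8+\eta\le\varepsilon M/2.$$

There are at most $(n+1)^{t\log_2(2n)}$ fingerprints. Each needs at most $n+1$ rounds of $O(n^22^{|T|})$ tables, so there are $\exp(O(t\Lambda^2))$ tables in total. Finally, $h=O((n/\varepsilon)^{2/3}\Lambda^3)$ and $\lambda=O(\Lambda)$, so $\ln Q_0=O((n/\varepsilon)^{1/3}\Lambda^3)$. □

#### A.3.2 Preliminaries for Theorem 5.2

Notation in A.3.2 and A.3.3 is local. For $B,W\subseteq V$ and $\theta\in\mathbb R$, let

$$u_{B,\theta}(W)=\max_{i\in W\cup\{0\}}\big(\mathbf 1\{i\in B\}+\theta r_i\big).$$

**Lemma A.1.** *Let prices lie in $[1/2,1]$. Let $\sigma_s$ be finitely many nonnegative measures on $2^V$, with total masses $\omega_s>0$, and let $\Theta_s>0$. Let $\chi$ be a signed measure of total mass zero with $\chi\le\sum_s\sigma_s$. Put $N=\sum_s\omega_s(\Theta_s+2)$. Then some random utility model satisfies*

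$$N\,r(W)=F(W)+\sum_B\chi(B)e_W(B),\qquad F(W):=\sum_s\sum_B\sigma_s(B)\,u_{B,\Theta_s}(W).\tag{9}$$

*Proof.* A customer of type $(B,\theta)$ gives option $i$ the utility $\mathbf 1\{i\in B\}+\theta r_i$, with ties broken in a fixed order. The map $\theta\mapsto u_{B,\theta}(W)$ is piecewise linear. Except at finitely many points, its slope is her payment. Moreover, $u_{B,-2}(W)=0$ and $u_{B,0}(W)=1-e_W(B)$.

For each $s$, include customers with density $\sigma_s(B)\,d\theta$ on $[0,\Theta_s]$. Also include customers with density $(\sum_s\sigma_s(B)-\chi(B))\,d\theta$ on $[-2,0]$. The total mass is $N$. Integrating the slopes gives total payment $F(W)-\sum_B\chi(B)u_{B,0}(W)$, which equals the right side of (9). □

If $p$ is the highest price in a nonempty $W$ and $\Theta>0$, then $u_{B,\Theta}(W)$ depends on $B$ only through the items priced in the *window* $(p-1/\Theta,p]$. Thus $F$ depends only on the marginals of the $\sigma_s$ on windows.

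**Lemma A.2.** *There is a constant $\beta\ge1$ such that for every $L\ge16$, with $d=\lfloor\sqrt L\rfloor$, there are reals $\psi_0=1,\psi_1,\dots,\psi_L$ with*

$$\sum_x|\psi_x|(1+x)^3\le\beta,\qquad \sum_x\psi_xP(x)=0\quad\text{whenever }\deg P\le d.$$

*Proof.* Let $X=\{j^2:0\le j\le d\}\cup\{2,3,5,6\}$. Take the divided-difference weights on $X$, scaled so that $\psi_0=1$, and set $\psi_x=0$ elsewhere. They annihilate polynomials of degree at most $|X|-2\ge d$. For $x\in X\setminus\{0\}$,

$$|\psi_x|=\prod_{z\in X\setminus\{0,x\}}\frac z{|z-x|}.$$

At $x=j^2$, the square nodes contribute $2(d!)^2/((d-j)!(d+j)!)\le2$, and the other four contribute $O(j^{-8})$. At each of the four nonsquare nodes, the product is bounded because $\prod_{j\ge1}j^2/|j^2-x|$ converges. The weighted sum is therefore $O(1+\sum_jj^{-2})$. □

For a subset $H$ of an $L$-element set, put $\psi(H)=\psi_{|H|}/\binom L{|H|}$. A uniform $x$-subset avoids a fixed $a$-subset $A$ with probability $\prod_{i=0}^{a-1}\frac{L-x-i}{L-i}$, which is a polynomial of degree $a$ in $x$. Hence

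$$\hat\psi(a):=\sum_{H:H\cap A=\varnothing}\psi(H)\quad\text{satisfies}\quad\hat\psi(a)=0\ \ (a\le d),\qquad\hat\psi(L)=1,\qquad|\hat\psi|\le\beta.\tag{10}$$

We also need a coupling. Let $\lambda$ be a distribution on a finite product space whose marginals satisfy $\lambda_j\le4\pi_j$ for given distributions $\pi_j$. Then

$$\frac14\lambda+\frac34\bigotimes_j\frac{4\pi_j-\lambda_j}3\tag{11}$$

is a distribution that dominates $\lambda/4$ and has marginals $\pi_j$.

#### A.3.3 Proof of Theorem 5.2

Put $\gamma=1/(64\beta)$ and $c_1=\gamma/64$, and take $c\le c_1$.

Both constructions have $L$ price levels and one special item $\top$ of price $1$, which belongs to no set $B$. Any remaining items are ranked below $0$ by everyone and are ignored. A hidden set $Z$ contains one item from each level, chosen independently and uniformly. Write $W'$ for the items of $W$ that lie on the levels.

**Proof of (a).**

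*Parameters and prices.* Let

$$m=\min\{\lfloor c_1/\varepsilon\rfloor,\lfloor K/512\rfloor\},\qquad k=\Big\lfloor\min\Big\{\frac K{2m},\sqrt{\frac n{2m}}\Big\}\Big\rfloor,\qquad L=mk.$$

For large $\ell_0$, we have $m\ge1$, $k\ge16$, $L\le K/2$, $Lk\le n/2$ and $L=\Omega(\ell)$.

Arrange the levels in $m$ bands. For $0\le b<m$ and $0\le j<k$, level $kb+j$ lies in band $b$ and has $k$ items of price

$$\frac12+\frac{2kb+j}{4L}.$$

For $s=1,\dots,k$, put $\Theta_s=4L/s$. A window of width $1/\Theta_s$ contains at most $s$ consecutive levels, all from one band. Put $\omega_k=1$ and $\omega_s=1/L$ for $s<k$. Then

$$N\le4m+4(1+\ln k)+4\le4m+12\ln n\le16c_1/\varepsilon.\tag{12}$$

*Measures on sets of levels.* Apply (11) with the bands as factors. Let $\lambda$ select levels independently with probability $1/L$, and let $\pi_b$ select the levels of band $b$ independently with probability $1/k$. The hypothesis holds because $\lambda_b(J)\le k^{-|J|}\le4\pi_b(J)$. We obtain a distribution $\mu$ with band marginals $\pi_b$ such that

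$$\mu(\varnothing)\ge\frac1{16},\qquad\mu(\{l\})\ge\frac1{16L}\quad\text{for every level }l.$$

For $|H|\ge2$, let $s(H)$ be the smaller of $k$ and the least difference between two distinct levels of $H$. With $\delta_H$ denoting a point mass, define

$$\sigma_s=\omega_s\mu+\gamma\sum_{|H|\ge2,\ s(H)=s}|\psi(H)|\Big(\delta_H+(|H|-1)\delta_\varnothing-\sum_{l\in H}\delta_{\{l\}}\Big).$$

A window of width $1/\Theta_s$ contains at most one level of each $H$ in this sum, so each parenthesis has zero marginal on that window. Thus $\sigma_s$ has mass $\omega_s$ and the same marginals as $\omega_s\mu$ on these windows.

*Positivity and domination.* Only singletons receive negative contributions. A uniform $x$-set $H$ contains a given level $l$ with probability $x/L$. Given this, a union bound over pairs shows that for $s<k$,

$$\mathbb P(s(H)=s)\le\binom x2\frac2{L-2}\le2x^2\omega_s.$$

The final bound is trivial for $s=k$. The negative contribution at $\{l\}$ is therefore at most $2\gamma\beta\omega_s/L=\omega_s/(32L)$ in absolute value. So $\sigma_s\ge0$, with $\sigma_k(\{l\})\ge1/(32L)$ and $\sigma_k(\varnothing)\ge1/16$. These bounds give $\sum_s\sigma_s(H)\ge\gamma|\psi(H)|$ for $|H|\le1$. For $|H|\ge2$, the same inequality holds by construction.

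*The model.* Turn a set $H$ of levels into a random set $B$ of items as follows. Include the items of $Z$ on the levels in $H$ and no other items of $Z$. Include each level item outside $Z$ independently with probability $1/k$. Apply Lemma A.1 to the images of the $\sigma_s$, with $\chi$ the image of $\gamma\psi$.

Under the image of $\sigma_s/\omega_s$, the level items in any window of width $1/\Theta_s$ are included independently with probability $1/k$, whatever $Z$ is. Hence $F$ does not depend on $Z$, and

$$r_Z(W)=\frac{F(W)+\gamma D_Z(W)}N,\qquad D_Z(W)=\Big(1-\frac1k\Big)^{|W'\setminus Z|}\hat\psi(|W'\cap Z|).$$

Every level item has $1+\Theta_sr_i\le\Theta_s$. So $F\le F^*:=\sum_s\omega_s\Theta_s$, with equality whenever $\top\in W$. The feasible set $Z\cup\{\top\}$ earns $(F^*+\gamma)/N$. By (12), any $W$ with $D_Z(W)\le1/2$ has gap at least $\gamma/(2N)\ge2\varepsilon$.

*Indistinguishability.* Fix $W$ and put $w=|W'|$. Any $a$ given items all belong to $Z$ with probability at most $k^{-a}$. There are two cases.

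- If $w\le dk/6$, then $\mathbb P(|W'\cap Z|\ge d)\le(e/6)^d\le2^{-d}$. Outside this event, $D_Z(W)=0$ by (10).
- If $w>dk/6$, then $\mathbb P(|W'\cap Z|\ge w/2)\le2^wk^{-w/2}\le2^{-d}$. Outside this event, $|D_Z(W)|\le\beta e^{-d/12}$.

Since $d=\Omega(\sqrt\ell)$, we can choose $c$ and $\ell_0$ so that $e^{-d/12}\le e^{-c\sqrt\ell}$ and $\beta e^{-d/12}\le1/2$. Let the oracle answer $F(W)/N$ whenever that answer is within the allowed error, and $r_Z(W)$ otherwise.

Fix the random seed of an algorithm that makes at most $Q$ evaluations, and simulate it with the answers $F/N$. Its queries and output in this simulation do not depend on $Z$. With probability at least $1-(Q+1)2^{-d}$, they all satisfy $|D_Z|\le\beta e^{-d/12}$. In that case the true run agrees with the simulation, and the output has gap at least $2\varepsilon$.

Averaging over seeds, success probability $1/2$ forces $Q\ge2^{d-1}-1$. This is at least $e^{c\sqrt\ell}$ for small enough $c$.

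**Proof of (b).** Take $L=\lfloor c_1\ell\rfloor$ levels of two items each, with prices $\frac12+\frac l{2L}$ for $0\le l<L$. Use a single measure with $\Theta=2L$, so each window contains at most one level.

Let $B_H$ consist of all level items outside $Z$, together with the items of $Z$ on the levels in $H$. Put $\chi(B_H)=\gamma\psi(H)$ and $\lambda=|\chi|/\|\chi\|_1$. Apply (11) with the levels as factors and with $\pi_l$ uniform on the four subsets of level $l$. This gives a distribution $\sigma\ge\lambda/4\ge\chi$ whose window marginals do not depend on $Z$.

Lemma A.1 now yields

$$r_Z(W)=\frac{F(W)+\gamma\,\mathbf 1\{W'\subseteq Z\}\,\hat\psi(|W'|)}{2L+2}.$$

As before, $F$ is independent of $Z$ and is maximal whenever $\top\in W$. For fixed $W$, the second term can be nonzero only if $|W'|>d$ and $W'\subseteq Z$, which has probability at most $2^{-d}$. When it is zero, $W$ falls short of the feasible set $Z\cup\{\top\}$ by at least $\gamma/(2L+2)>\varepsilon$. The simulation argument from (a) therefore applies with exact answers. □

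### A.4 Proofs for Section 6

#### Proof of Theorem 6.1

Use Fact 2.1 with $R=K$ and error $\varepsilon/(8n)$. For $|S|\le K$, the function $B\mapsto p(|B\cap S|)$ is uniformly within $\varepsilon/(8n)$ of $e_S$.

Evaluate every set of size at most $d=O(\sqrt{K\ln(en/\varepsilon)})$ to accuracy $\varepsilon/(4\Xi)$, where $\Xi=2(5n)^d$. By (2) and (5), this determines $r(S)$ to within $\varepsilon/2$ for all feasible $S$. Hence $\ln Q^*=O(\sqrt K\ln^{3/2}(en/\varepsilon))$.

The other upper bound is Theorem 5.1 with $M=1$. The lower bound is Theorem 5.2(a) with $\ell=K$. □
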